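# The Optimal Rate of Distributed Convex Optimization for Linear Multi-Agent Systems Against DoS Attacks over Random Digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the best exponential rate at which heterogeneous linear agents can minimize a sum of local costs over Markovian random digraphs under Denial-of-Service (DoS) attacks. The attacker may observe the network and react to it. Feng and Hu stated sufficient conditions for this problem that restrict both the frequency and the duration of attacks. We give an initialization-free algorithm that converges exponentially for every attack frequency and every attack duty cycle below one, provided only that the union of the digraphs is strongly connected. No distributed algorithm has a better worst-case mean-square rate. The best rate that can be guaranteed from the average frequency and duration alone is computed exactly, as a minimum over network cuts of a finite convex program. Randomly timed transmissions of an explicit finite intensity achieve the same rate. A two-mode network is solved in closed form.

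## I. Introduction

In distributed convex optimization, agents exchange messages in order to steer their outputs to the minimizer of a sum of local costs. Two things can interrupt the exchange: links fail at random, and an adversary jams the medium. These effects interact, since a jammer that watches the network can save its energy while a critical link is down. This paper asks how fast the agents can converge against such a jammer.

### A. Related Literature Review

*Distributed Optimization over Digraphs:* exponential convergence is known for balanced digraphs [2] and for uniformly connected time-varying digraphs with known out-degrees [3]. Self-healing methods remove the need for initialization [4]. Exact convergence on time-varying digraphs without out-degrees is obtained in [5], using agent labels. For consensus without an attacker, Bajović et al. [6] showed that the exact large-deviation rate over i.i.d. undirected graphs is set by the most likely way of staying disconnected; Markov dependence is considered in [7]. The role of cuts below comes from that work.

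*Resilience Against DoS Attacks:* we use the frequency and duration model of [8], [1]. For self-triggered consensus, [9] gives a joint condition on the two quantities. Cetinkaya et al. [10] remove the frequency condition by randomizing transmission times, and obtain practical consensus on a fixed undirected graph. Sufficient conditions for optimization under attacks appear in [11], [12].

The closest work is that of Feng and Hu [1]. Their main theorem asserts exponential convergence when

$$\lambda_a-\frac{\lambda_a+\lambda_b}{T_a}-\frac{\ln\mu}{T_f}>0 .$$

Here $1/T_a$ and $1/T_f$ bound the attack duty cycle and frequency, and $\lambda_a,\lambda_b,\mu$ come from two Lyapunov functions, as in average dwell-time theory [13]. The Laplacians must also share a positive stationary vector. To our knowledge, neither the optimal rate nor a converse valid for all algorithms was known in this setting.

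### B. Main Contributions

(1) The frequency condition and the common stationary vector are removed, and the duration condition becomes $T_a>1$, which is necessary.

(2) The optimal rate $\eta^\star$ is identified. It has the form displayed above, but its constants come from two positive vectors indexed by the network modes, and they do not involve the costs. A matching attack shows that no algorithm does better (Theorem 1).

(3) Transmissions at a finite average intensity achieve $\eta^\star$, so continuous communication gives no gain in this rate (Theorem 2).

The price is labeled agents and larger messages than in [1]; see Remark 2.

## II. Preliminaries and Problem Formulation

### A. Notation

The Euclidean norm is $\|\cdot\|$, and $\mathbf 1$ is the all-ones vector. Inequalities, maxima and powers of vectors are entrywise. The letters $c,C$ denote positive constants independent of time.

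### B. Graph Theory

Let $\mathcal V=\{1,\dots,N\}$ with $N\ge2$. Each mode $p$ in a finite set $\mathcal S$ has a digraph $\mathcal G_p=(\mathcal V,\mathcal E_p)$, where $(j,i)\in\mathcal E_p$ means that $i$ can hear $j$. A *cut* is a nonempty proper subset $\mathcal C\subset\mathcal V$. Let $\mathcal B_{\mathcal C}$ be the set of modes in which no edge leaves $\mathcal C$.

### C. Heterogeneous Linear Multi-Agent Model

Agent $i$ has a cost $f_i:\mathbb R^q\to\mathbb R$ and dynamics

$$\dot x_i=A_ix_i+B_iu_i,\qquad y_i=C_ix_i\in\mathbb R^q. \tag{1}$$

**Assumption 1.** Each $(A_i,B_i)$ is controllable, and there are $U_i,X_i$ with

$$B_iU_i=A_iX_i,\qquad C_iX_i=I_q. \tag{2}$$

**Assumption 2.** Each $f_i$ has a locally Lipschitz gradient, and $F=\sum_if_i$ is $\iota$-strongly convex for some $\iota>0$.

Both assumptions follow from those of [1]. Let $\theta^*$ minimize $F$, and put $y^*=\mathbf 1\otimes\theta^*$. Note that $\|\nabla F(\theta)\|\ge\iota\|\theta-\theta^*\|$.

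### D. Unreliable Random Communication Network

The mode $r(t)$ is a right-continuous Markov chain with respect to a filtration $(\mathcal F_t)$. Its generator $\Upsilon=(\gamma_{pp'})$ is irreducible, with stationary law $\pi$. Put $\gamma_p=-\gamma_{pp}$ and $\bar\gamma=\max_p\gamma_p$.

### E. Malicious DoS Attack Model

An attack is a right-continuous adapted signal $\sigma(t)\in\{0,1\}$ with finitely many switches on bounded intervals. The attacker may thus use the whole past and present. An edge is *available* at time $t$ if it lies in $\mathcal E_{r(t)}$ and $\sigma(t)=0$.

Let $|\Xi_a(s,t)|=\int_s^t\sigma$, and let $N_a(s,t)$ count the switches from $0$ to $1$ in $(s,t]$. Fix $T_a>1$ and $T_f\ge0$.

**Definition 1 (Attack Duration and Frequency).** A *scenario* is a pair $(r,\sigma)$ as above, with any initial law. It belongs to $\mathfrak A(T_0,N_0)$ if, almost surely, for all $0\le s<t$,

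$$|\Xi_a(s,t)|\le T_0+\frac{t-s}{T_a},\qquad N_a(s,t)\le N_0+\frac{t-s}{T_f}. \tag{3}$$

For $T_f=0$ the second inequality is dropped. A scenario is *blind* if the entire signal $\sigma$ is $\mathcal F_0$-measurable.

We will use the following *restart property*. Let $\tau$ be a finite stopping time, and condition on an event of $\mathcal F_\tau$ with positive probability. By the strong Markov property, $(r,\sigma)(\tau+\cdot)$ is again in $\mathfrak A(T_0,N_0)$, and it is blind if the original was. Hence a probability bound that is uniform over the class also holds after $\tau$, conditionally on $\mathcal F_\tau$.

### F. Main Objective

Say that $j$ *reaches* $i$ before $t$ if $j=i$, or if some path from $j$ to $i$ has its edges available at nondecreasing times in $[0,t)$. An algorithm is *distributed* if, for fixed initial data, $y_i(t)$ is determined by $(r,\sigma)$, a random seed, and the costs of the agents that reach $i$ before $t$. Memory, computation and message size are unrestricted.

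**Definition 2 (Rate).** An algorithm has *rate* $\eta$ against a class of scenarios if, for all costs satisfying Assumption 2 and all initial data, there is $\varsigma$ such that

$$\mathbb E\|y(t)-y^*\|^2\le\varsigma e^{-\eta t} \tag{4}$$

for all $t\ge0$ and all scenarios in the class.

**Problem 1.** Find the supremum of the rates of distributed algorithms, and an algorithm that has every smaller rate.

**Remark 1.** The estimate in [1] is written without an expectation. If some $\mathcal G_p$ is not strongly connected, no such estimate with deterministic constants is possible, since the chain can stay in mode $p$ arbitrarily long.

A different algorithm is also needed, because that of [1] runs local gradient descent during attacks. Take two single integrators with costs $(\theta-1)^2/2$ and $(\theta+1)^2/2$, so that $\theta^*=0$, and start each plant at its auxiliary state $\varrho_i(0)$. An attack on $[t,t+1)$ then gives $y_1(t+1)-e^{-1}y_1(t)=1-e^{-1}$. So $y_1\not\to0$ if such attacks recur, however rarely. No result of [1] is used below.

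## III. Optimal-Rate Distributed Optimization Against DoS Attacks over Random Networks

**Assumption 3.** The union of the digraphs $\mathcal G_p$ is strongly connected. Equivalently, $\mathcal B_{\mathcal C}\ne\mathcal S$ for every cut.

A *certificate* for a cut $\mathcal C$ consists of positive vectors $v,w\in\mathbb R^{\mathcal S}$ and real numbers $\lambda_a,\lambda_b,\mu$ with $\lambda_a+\lambda_b\ge0$ and

$$(\Upsilon w)_p\le-\lambda_aw_p\ \ (p\in\mathcal B_{\mathcal C}),\qquad \Upsilon v\le\lambda_bv,\qquad w\le v\le\mu w. \tag{5}$$

Define

$$\eta_{\mathcal C}=\sup\Big\{\lambda_a-\frac{\lambda_a+\lambda_b}{T_a}-\frac{\ln\mu}{T_f}\Big\},\qquad \eta^\star=\min_{\mathcal C}\eta_{\mathcal C}, \tag{6}$$

where the supremum is over certificates. The expression in braces is the *value* of the certificate. If $T_f=0$, we require $\mu=1$ and omit the last term. Since

$$(\Upsilon v)_p/v_p=\sum_{p'\ne p}\gamma_{pp'}(v_{p'}/v_p-1), \tag{7}$$

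the program is convex in $(\ln v,\ln w,\ln\mu,\lambda_a,\lambda_b)$. We have $\eta_{\mathcal C}\ge0$, and $\eta_{\mathcal C}=\infty$ if $\mathcal B_{\mathcal C}=\emptyset$.

A cut is *open* when an available edge leaves it. Let $O_{\mathcal C}(t)$ be its total open time in $[0,t]$. By right-continuity, $O_{\mathcal C}(t)=0$ exactly when the cut is closed throughout $[0,t)$. The next two lemmas show that $\eta_{\mathcal C}$ is the exponent of this event.

**Lemma 1.** Under Assumption 3, the following hold with constants uniform over $\mathfrak A(T_0,N_0)$.

(a) For each $\kappa>0$ there is $\eta_0>0$ with $\mathbb Ee^{-\kappa O_{\mathcal C}(t)}\le Ce^{-\eta_0t}$.

(b) Given a certificate of value $\eta$, put $\kappa_0=\max_{p\notin\mathcal B_{\mathcal C}}[\lambda_a+(\Upsilon w)_p/w_p]_+$. There is a local martingale $M$ of finite variation, jumping only when $r$ does, such that $M_0=1$ and

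$$M_t\ge c\,e^{\eta t-\kappa_0O_{\mathcal C}(t)}. \tag{8}$$

In particular, $\mathbb P(O_{\mathcal C}(t)=0)\le c^{-1}e^{-\eta t}$.

*Proof.* (a) By (3), every interval of length $\ell=(T_0+1)/(1-1/T_a)$ contains one unit of attack-free time. Fix $p\notin\mathcal B_{\mathcal C}$. Given $\mathcal F_s$, the chain equals $p$ throughout $[s+1,s+1+\ell]$ with probability at least $c$. On this event $O_{\mathcal C}$ grows by at least one. Iterating gives

$$\mathbb Ee^{-\kappa O_{\mathcal C}(t)}\le\big(1-c(1-e^{-\kappa})\big)^{\lfloor t/(1+\ell)\rfloor}.$$

(b) Write $V^0=w$, $V^1=v$, and use subscripts for time. The process

$$M_t=\prod_{0<s\le t}\frac{V^{\sigma_{s-}}(r_s)}{V^{\sigma_{s-}}(r_{s-})}\ \exp\Big(-\int_0^t\frac{(\Upsilon V^{\sigma_s})(r_s)}{V^{\sigma_s}(r_s)}\,ds\Big)$$

is the stochastic exponential of a bounded predictable integrand against the compensated jumps of $r$. It is a positive local martingale, so $\mathbb EM_t\le1$.

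Multiplying the product by $\prod_{s\le t}V^{\sigma_s}(r_s)/V^{\sigma_{s-}}(r_s)$ makes it telescope to $V^{\sigma_t}(r_t)/V^{\sigma_0}(r_0)$. By (5), this extra factor is at most $\mu^{N_a(0,t)}$. The product is therefore at least $(\min w/\max v)\mu^{-N_a(0,t)}$. Also by (5), the exponent is at least

$$\lambda_at-(\lambda_a+\lambda_b)|\Xi_a(0,t)|-\kappa_0O_{\mathcal C}(t).$$

Now (3) gives (8). ∎

For the converse, put

$$\kappa^*=\bar\gamma\,(1+T_a)\,e^{\bar\gamma T_f}. \tag{9}$$

**Lemma 2.** Let Assumption 3 hold and let $\mathcal B_{\mathcal C}\ne\emptyset$.

(a) For every $\eta>\eta_{\mathcal C}$ there are $L,T_0,N_0$ and a scenario in $\mathfrak A(T_0,N_0)$ with $\mathbb P(O_{\mathcal C}(kL)=0)\ge e^{-\eta kL}$ for all integers $k\ge1$.

(b) We have $\eta_{\mathcal C}\le(1-1/T_a)\bar\gamma$, and the supremum in (6) is attained by a certificate with $\kappa_0\le\kappa^*$.

*Proof.* We assign prices to the two attack budgets and solve the priced problem through an eigenvalue equation of the risk-sensitive type [14]. Write $\mathcal B=\mathcal B_{\mathcal C}$, $d=1/T_a$ and $\nu=1/T_f$, and fix $p_0\in\mathcal B$. If $T_f=0$, omit the second budget throughout and set $b=0$ and $b\nu=0$.

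*i) Prices.* A *plan* of integer length $L$ and budget $(D,K)$ chooses a signal on $[0,L)$ causally from the path of $r$, started at $p_0$. It always jams for total time at most $D$, in at most $K$ intervals. It *succeeds* if the cut is closed on $[0,L)$ and $r(L)=p_0$. Let $P(L,D,K)$ be the supremum of the success probabilities. Running plans in succession gives

$$P(L+L',D+D',K+K')\ge P(L,D,K)\,P(L',D',K').$$

For $x,z>0$ define

$$I(x,z)=\inf_L\Big\{-\frac1L\ln P(L,xL,zL)\Big\}.$$

This function is nonincreasing in each variable. It lies in $[0,\bar\gamma]$, because the empty plan succeeds when $r$ stays at $p_0$. It is midpoint convex: run $L'$ copies of a plan of length $L$, followed by $L$ copies of a plan of length $L'$. Being bounded, it is convex.

Let $(-a,-b)$ be a subgradient at $(d,\nu)$, so that $a,b\ge0$. With $\Lambda=I(d,\nu)+ad+b\nu$, we have $I(x,z)\ge\Lambda-ax-bz$. Letting $x,z\to0$ gives $\Lambda\le\bar\gamma$. Moreover,

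$$P(L,D,K)\le e^{-\Lambda L+aD+bK}\qquad(D,K>0). \tag{10}$$

*ii) A certificate.* Consider pairs $h=(h^0,h^1)$ of nonnegative vectors with $h^0=0$ outside $\mathcal B$. Set

$$v=\max\{h^1,h^0\},\qquad w=\max\{e^{-b}h^1,h^0\}.$$

There are $h\ne0$ and $\lambda\in\mathbb R$ such that

$$\begin{aligned}\sum_{p'\ne p}\gamma_{pp'}v_{p'}&=(\gamma_p+a-\lambda)h^1_p&&(p\in\mathcal S),\\ \sum_{p'\ne p}\gamma_{pp'}w_{p'}&=(\gamma_p-\lambda)h^0_p&&(p\in\mathcal B).\end{aligned} \tag{11}$$

Indeed, let $\mathcal Th$ be the left side minus the right side at $\lambda=0$. Then $\mathcal Th+(\bar\gamma+a+1)h\ge h$. After normalization, this is a continuous self-map of the unit simplex, and a Brouwer fixed point solves (11).

If $h^1_p=0$, then (11) forces $v_{p'}=0$, and hence $h^1_{p'}=0$, at every successor $p'$ of $p$. Since $\Upsilon$ is irreducible and $|\mathcal S|\ge2$, this would give $h=0$. So $h^1,v,w$ are positive. The left sides of (11) are then positive, and so is each factor on the right.

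Using $h^1\le v$ and $h^0\le w$ in (11), we obtain (5) with $\lambda_a=\lambda$, $\lambda_b=a-\lambda$ and $\mu=e^b$. The value of this certificate is $\lambda-ad-b\nu$.

*iii) Proof that $\Lambda\le\lambda$.* Start at $p_0$ with $\sigma=0$, and change $\sigma$ only at jumps of $r$. At a jump to $p'$, choose as the new $\sigma$ the superscript that attains the maximum in $v_{p'}$ if currently $\sigma=1$, and in $w_{p'}$ if currently $\sigma=0$. This rule keeps the cut closed, since $h^0=0$ outside $\mathcal B$.

By (11), the process

$$e^{\lambda t-a|\Xi_a(0,t)|-bN_a(0,t)}\,h^{\sigma(t)}_{r(t)}$$

has zero drift. It is bounded on bounded intervals, so it is a martingale. Therefore

$$\mathbb E\,e^{-a|\Xi_a(0,L)|-bN_a(0,L)}\ge ce^{-\lambda L}. \tag{12}$$

Let $E_{jk}=\{j\le|\Xi_a(0,L)|<j+1,\ N_a(0,L)=k\}$. Form a plan that follows the rule until $L$ and jams on $[L,L+1)$, but stops for good if it would exceed the budget $(j+2,k+1)$. It succeeds on $E_{jk}\cap\{r(L+1)=p_0\}$, an event of probability at least $c\,\mathbb P(E_{jk})$. By (10),

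$$e^{-aj-bk}\,\mathbb P(E_{jk})\le Ce^{-\Lambda L}.$$

Also, $N_a(0,L)$ is at most the number of jumps of $r$, which is dominated by a Poisson variable of mean $\bar\gamma L$. Sum over $j\le L$ and $k\le L^2$, and use the Poisson tail for $k>L^2$. The left side of (12) is then at most

$$CL^3e^{-\Lambda L}+e^{2\bar\gamma L-L^2}.$$

Letting $L\to\infty$ gives $\Lambda\le\lambda$. Hence

$$I(d,\nu)\le\lambda-ad-b\nu\le\eta_{\mathcal C}. \tag{13}$$

*iv) An admissible attack.* Let $\eta>I(d,\nu)$. Some plan of length $L$ and budget $(dL,\nu L)$ succeeds with probability at least $e^{-\eta L}$. Start at $p_0$, use this plan on each block $[kL,(k+1)L)$ that begins at $p_0$, and stay idle on the other blocks.

An interval of length $t$ meets at most $t/L+2$ blocks, so (3) holds with $T_0=2dL$ and $N_0=2\nu L$. The first $k$ plans all succeed with probability at least $e^{-\eta kL}$. With (13), this proves (a).

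Comparing this attack with Lemma 1(b) gives $\eta_{\mathcal C}\le I(d,\nu)$. Thus (13) consists of equalities, the certificate of step ii) is optimal, and $\lambda=\Lambda\in[0,\bar\gamma]$. Since $\pi^T\Upsilon v=0$, we have $\lambda_b\ge0$, and so $\eta_{\mathcal C}\le(1-d)\bar\gamma$.

Finally, $ad+b\nu\le\Lambda$ gives $a\le\bar\gamma T_a$ and $b\le\bar\gamma T_f$. For $p\notin\mathcal B$ we have $w_p=e^{-b}h^1_p$. Using $w\le v$ and (11),

$$\lambda+(\Upsilon w)_p/w_p\le\lambda-\gamma_p+e^b(\gamma_p+a-\lambda)\le(a+\bar\gamma)e^b\le\kappa^*.$$

This proves (b). ∎

### A. Distributed Time-Based Strategy Against DoS Attacks

The agents jointly run a superlinearly convergent iteration, advancing only when all of them have answered the current query. This uses the classical ideas of flooding and synchronizers [15]. Superlinear convergence is what removes the costs from the rate.

A *query* $Q$ consists of a stage $n\in\{0,1,\dots\}$, an estimate $\varrho\in\mathbb R^q$, and auxiliary data. Agent $j$ computes a *reply* $\mathcal R_j(Q)$ from $f_j$. A *step* uses the sum of the $N$ replies to produce a query of stage $n+1$. Either of the following rules may be used.

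*Grid rule.* Fix positive integers $m_n\to\infty$, growing as slowly as desired. Here $Q=(n,\varrho,R)$ with $R\ge0$. The reply lists $\nabla f_j$ on the grid

$$\varrho+(R/m_n)\{-m_n^2,\dots,m_n^2\}^q .$$

The step takes $\varrho^+$ to be the first grid point minimizing $\|\nabla F\|$, and sets $R^+=\|\nabla F(\varrho^+)\|$.

*Newton rule, for $C^2$ costs.* This is the usual damped Newton method. Here $Q=(n,\varrho,\zeta,\alpha)$ with $\alpha\in(0,1]$. The reply lists $\nabla f_j$ and $\nabla^2f_j$ at $\varrho$ and $\zeta$. If $\|\nabla F(\zeta)\|\le(1-\alpha/2)\|\nabla F(\varrho)\|$, set $(\varrho^+,\alpha^+)=(\zeta,1)$. Otherwise set $(\varrho^+,\alpha^+)=(\varrho,\alpha/2)$. Then, with $\dagger$ the pseudoinverse,

$$\zeta^+=\varrho^+-\alpha^+\nabla^2F(\varrho^+)^\dagger\nabla F(\varrho^+).$$

Agent $i$ stores a query $Q_i$ and a table of $N$ slots, each empty or holding data in the format of a reply. Initial queries and tables are arbitrary and may be wrong. Queries are ordered lexicographically, stage first. A message contains the sender's query and table. Agent $i$ processes a message from $j$ as follows.

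1. If $Q_j>Q_i$, adopt the received query and table. If $Q_j=Q_i$, copy the received entries into empty slots.
2. If slot $i$ is empty, fill it with $\mathcal R_i(Q_i)$.
3. If the table is full, take a step using the sum of its entries, empty the table, and repeat item 2.

With $\varrho_i$ the estimate in $Q_i$, the control is

$$u_i=-K_i(x_i-X_i\varrho_i)-U_i\varrho_i. \tag{14}$$

The gain $K_i$ gives all eigenvalues of $\tilde A_i=A_i-B_iK_i$ real part below $-\omega$, where $\omega>0$ is a design parameter.

In the *time-based strategy*, fix any $\Delta>0$. Each agent holds its message constant on $[k\Delta,(k+1)\Delta)$ and broadcasts it throughout that period. At $(k+1)\Delta$ it processes the messages that it heard. As in Theorem 1 of [1], an agent hears a neighbor whenever their edge is available.

**Remark 2.** Each agent knows $N$ and its own label, as in [5]. It needs no out-degrees, convexity or Lipschitz constants, transition rates, or attack parameters. Under the Newton rule a message has $O(Nq^2)$ entries. Under the grid rule it has $O(Nq(2m_n^2+1)^q)$ entries, which is practical only for small $q$. We optimize the exponent in (4), not the message size or the constant $\varsigma$.

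Call a time interval a *round* if, for all $j\ne i$, it contains a chain of messages from $j$ to $i$, each sent after the previous one was processed and the last also processed within the interval.

**Lemma 3.** Under Assumption 2, for any initial data there is a deterministic sequence $\epsilon_k$ with $\epsilon_k^{1/k}\to0$ such that, at all times after $k\ge0$ consecutive rounds, $\|\varrho_i-\theta^*\|\le\epsilon_k$ for every $i$.

*Proof.* *i) Steps with correct replies converge superlinearly.* Under either rule, $R=\|\nabla F(\varrho)\|$ is nonincreasing. For the grid rule this quantity agrees with the stored $R$ after one step.

Under the grid rule, once $m_n\ge1/\iota$ we have $\|\varrho-\theta^*\|\le m_nR$. Some grid point is then within $\sqrt qR/(2m_n)$ of $\theta^*$. Thus $R^+\le l\sqrt qR/(2m_n)$, where $l$ is a Lipschitz constant of $\nabla F$ on a fixed ball.

Under the Newton rule, after one step $\zeta$ is the damped Newton point, and $\varrho,\zeta$ stay in a fixed ball. If $\varpi$ is a modulus of continuity of $\nabla^2F$ there, then

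$$\|\nabla F(\zeta)\|\le(1-\alpha)R+\varpi(\alpha R/\iota)\,\alpha R/\iota .$$

The test is therefore passed whenever $\alpha R$ is below a fixed threshold. So it is passed infinitely often with $\alpha$ bounded away from zero, and $R\to0$. Eventually every test is passed with $\alpha=1$, and $R^+\le\varpi(R/\iota)R/\iota$.

In both cases $\|\varrho-\theta^*\|^{1/n}\to0$.

*ii) Wrong initial entries have only a finite effect.* A table is copied only together with its query. Hence slot $j$ attached to $Q$ can hold only $\mathcal R_j(Q)$ or, if $Q$ is an initial query, an initial entry. By induction on the stage, only finitely many queries of each stage are possible over all behaviors of the network.

Above the largest initial stage, all replies are correct. All later queries therefore lie on finitely many trajectories covered by step i). If $\delta_n$ is the supremum of $\|\varrho-\theta^*\|$ over possible queries of stage at least $n$, then $\delta_0<\infty$ and $\delta_n^{1/n}\to0$.

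*iii) The largest stage increases within $2N$ rounds.* Suppose that it stays equal to $n$. Each agent originates at most one query of stage $n$, initially or by a step. So the largest query in the network changes at most $N-1$ times, and it is constant during two consecutive rounds.

After the first of these, every agent holds that query and has filled its own slot. During the second, these entries spread until some table is full. That agent steps to stage $n+1$, a contradiction.

One further round spreads the largest stage to all agents. We may thus take $\epsilon_k=\delta_{\lfloor(k-1)_+/(2N)\rfloor}$. ∎

Let $\Theta_{\mathcal C}(\tau)$ be the first time after $\tau$ at which an agent outside $\mathcal C$ processes a message sent from $\mathcal C$ at or after $\tau$.

**Lemma 4.** Let Assumptions 1 and 2 hold. Suppose that $\eta>0$ and

$$\mathbb P\big(\Theta_{\mathcal C}(\tau)-\tau>t\mid\mathcal F_\tau\big)\le Ce^{-\eta t} \tag{15}$$

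for all cuts, all finite stopping times and all scenarios in a class. Then the algorithm has every rate below $\min\{\eta,2\omega\}$ against that class. Moreover, $\|y(t)-y^*\|=O(e^{-\omega t})$ almost surely.

*Proof.* Start with $\mathcal C=\{j\}$, wait until $\Theta_{\mathcal C}$, add a receiver to $\mathcal C$, and repeat. Doing this for each $j$ in turn completes a round in $N(N-1)$ waits. Let $S_k$ be the end of the $k$-th such round, with $S_0=0$.

Fix $0<\eta'<\min\{\eta,2\omega\}$. By (15) and successive conditioning, $\mathbb Ee^{\eta'S_k}\le D^k$ for some constant $D$. Lemma 3 gives

$$\mathbb E\|\varrho_i(t)-\theta^*\|^2\le\sum_k\epsilon_k^2\,\mathbb P(S_{k+1}>t)\le e^{-\eta't}\sum_k\epsilon_k^2D^{k+1},$$

and the last series converges because $\epsilon_k^{1/k}\to0$.

By (2) and (14), $\tilde x_i=x_i-X_i\theta^*$ satisfies $\dot{\tilde x}_i=\tilde A_i\tilde x_i-\tilde A_iX_i(\varrho_i-\theta^*)$ and $y_i-\theta^*=C_i\tilde x_i$. Hence

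$$\|y_i(t)-\theta^*\|\le Ce^{-\omega t}+C\int_0^te^{-\omega(t-s)}\|\varrho_i(s)-\theta^*\|\,ds. \tag{16}$$

Minkowski's inequality now gives rate $\eta'$.

Choose $c$ with $De^{-\eta'c}<1$. By the Borel–Cantelli lemma, almost surely $S_k\le ck$ for all large $k$. Then $\varrho_i(t)-\theta^*$ decays faster than any exponential, and (16) gives the last claim. ∎

We can now state the main result.

**Theorem 1.** Let Assumptions 1–3 hold, and let $T_a>1$ and $T_f\ge0$ be arbitrary.

(1) *Convergence.* For all $T_0,N_0$, the time-based strategy has a positive rate against $\mathfrak A(T_0,N_0)$, and $\|y(t)-y^*\|=O(e^{-\omega t})$ almost surely.

(2) *Rate.* It has every rate below $\min\{\eta^\star,2\omega\}$ against every class $\mathfrak A(T_0,N_0)$.

(3) *Converse.* If $\eta>\eta^\star$, there are $T_0,N_0$ such that no distributed algorithm has rate $\eta$ against $\mathfrak A(T_0,N_0)$, even for quadratic costs.

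(4) *Optimality in each class.* Fix $T_0,N_0$. If some distributed algorithm has rate $\eta>0$ against $\mathfrak A(T_0,N_0)$, then the time-based strategy has every rate below $\min\{\eta,2\omega\}$ against that class.

*Proof.* *i) Reduction to cuts.* Consider the estimate

$$\mathbb P(O_{\mathcal C}(t)=0)\le Ce^{-\eta t}\quad\text{for all cuts, uniformly over the class.} \tag{17}$$

If a cut is open at a time $s\ge\tau$, then $\Theta_{\mathcal C}(\tau)\le s+\Delta$. By the restart property, (17) therefore implies (15).

*ii) Achievability.* Lemma 1(a) gives (17) for some $\eta>0$. Lemma 1(b) gives it for every $\eta<\eta^\star$. Lemma 4 now proves (1) and (2).

*iii) Every algorithm of rate $\eta$ yields (17).* Fix a cut and a unit vector $e$. Consider the two instances

$$f_j^\pm(\theta)=\tfrac12\|\theta\mp e\|^2\ \ (j\in\mathcal C),\qquad f_j^\pm(\theta)=\tfrac12\|\theta\|^2\ \ (j\notin\mathcal C).$$

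Their minimizers are $\pm\theta_0$, where $\theta_0=|\mathcal C|e/N$. Run both with the same initial data, scenario and independent seed. For $i\notin\mathcal C$, the outputs $y_i^\pm(t)$ coincide on $\{O_{\mathcal C}(t)=0\}$. The parallelogram law gives

$$\mathbb E\|y_i^+(t)-\theta_0\|^2+\mathbb E\|y_i^-(t)+\theta_0\|^2\ge\frac{2}{N^2}\,\mathbb P(O_{\mathcal C}(t)=0). \tag{18}$$

There are finitely many cuts, so (4) implies (17).

*iv) Optimality.* Part (4) follows from steps iii) and i) and Lemma 4. For (3), choose a cut and $\eta'$ with $\eta_{\mathcal C}<\eta'<\eta$. The scenario given by Lemma 2(a) for $\eta'$ violates (17). ∎

**Remark 3.** If some $\mathcal G_p$ is not strongly connected, then (18), applied when the chain stays in mode $p$, shows that no rate exceeds $\bar\gamma$. Any $\omega\ge\bar\gamma/2$ then makes the cap $2\omega$ inactive. If every $\mathcal G_p$ is strongly connected, then $\eta^\star=\infty$.

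By (18), Assumption 3 and $T_a>1$ are also necessary: without either, some cut can stay closed forever.

Two special cases have spectral descriptions. Let $\rho(\cdot)$ denote the Perron eigenvalue of an irreducible matrix with nonnegative off-diagonal entries. Let $D_{\mathcal C}$ be the diagonal indicator matrix of $\mathcal S\setminus\mathcal B_{\mathcal C}$.

**Corollary 1 (Unlimited Frequency).** If $T_f=0$, then

$$\eta^\star=\min_{\mathcal C}\ \sup_{a\ge0}\big\{-\rho(\Upsilon-aD_{\mathcal C})-a/T_a\big\}.$$

It is positive if and only if $1/T_a<\min_{\mathcal C}\pi(\mathcal S\setminus\mathcal B_{\mathcal C})$.

*Proof.* With $v=w$ and $a=\lambda_a+\lambda_b$, condition (5) reads $(\Upsilon-aD_{\mathcal C})v\le-\lambda_av$. By the Perron–Frobenius theorem, the largest feasible $\lambda_a$ is $-\rho(\Upsilon-aD_{\mathcal C})$. This function of $a$ is concave, by convexity of the program. It vanishes at $0$, with derivative $\pi^TD_{\mathcal C}\mathbf 1$ there. ∎

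For blind attacks, let $\langle\cdot,\cdot\rangle_\pi$ be the inner product of $\ell^2(\pi)$, and define

$$\lambda_{\mathcal C}=\inf\big\{-\langle g,\Upsilon g\rangle_\pi:\ \|g\|_\pi=1,\ g=0\text{ outside }\mathcal B_{\mathcal C}\big\}.$$

This is positive, because the Dirichlet form $-\langle g,\Upsilon g\rangle_\pi$ vanishes only on constants.

**Corollary 2 (Blind Attacks).** Put $\eta^\circ=(1-1/T_a)\min_{\mathcal C}\lambda_{\mathcal C}$. Against blind scenarios, the time-based strategy has every rate below $\min\{\eta^\circ,2\omega\}$, for all $T_f,T_0,N_0$. If $r$ is reversible, no distributed algorithm has a rate above $\eta^\circ$ for all $T_0,N_0$.

*Proof.* Let $\Upsilon_{\mathcal B}$ be the principal submatrix on $\mathcal B_{\mathcal C}$, and let $J_s$ be $e^{s\Upsilon_{\mathcal B}}$ padded with zeros. Given $\mathcal F_0$, the probability that the cut stays closed is an entry of a matrix product applied to $\mathbf 1$. An attack of length $s$ contributes $e^{s\Upsilon}$, and a free interval contributes $J_s$.

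The $\ell^2(\pi)$ norms of these factors are at most $1$ and $e^{-\lambda_{\mathcal C}s}$, respectively. The free time is at least $(1-1/T_a)t-T_0$. So (17) holds for every $\eta<\eta^\circ$, and Lemma 4 applies.

Now let $r$ be reversible and $\eta^\circ<\infty$, and take a minimizing cut. There is $g\ge0$ with $\max g=1$ and $J_sg=e^{-\lambda_{\mathcal C}s}g$. Also $e^{s\Upsilon}g\ge cg$ for all $s\ge1$.

Jam the last $L/T_a$ time units of each period of length $L\ge\max\{T_a,T_f\}$. Then (3) holds with $T_0=L$ and $N_0=1$. From a mode where $g=1$,

$$\mathbb P(O_{\mathcal C}(kL)=0)\ge(ce^{-\eta^\circ L})^k.$$

For any $\eta>\eta^\circ$ and large $L$ this violates (17), and (18) finishes the proof. ∎

### B. Distributed Randomly Triggered Strategy Against DoS Attacks

We now replace continuous broadcasting by isolated transmissions, using the randomization idea of [10]. Each agent has a Poisson clock of intensity $\kappa$. The clocks and $r$ are independent, and jointly Markov with respect to $(\mathcal F_t)$. Thus the attacker may see past transmissions but cannot foresee the next one.

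When its clock rings at time $t$, an agent sends its message. If $\sigma(t-)=0$, the message is delivered along the agent's outgoing edges in $\mathcal E_{r(t-)}$ and processed at once. Everything else is unchanged, so Lemmas 3 and 4 and the restart property still apply. Zeno behavior is excluded almost surely.

**Theorem 2.** Let Assumptions 1–3 hold. For every $\kappa>0$, the randomly triggered strategy satisfies Theorem 1(1). If $\eta^\star<\infty$, it has every rate below

$$\min\{\vartheta\eta^\star,\,2\omega\},\qquad \vartheta=\min\{1,\kappa/\kappa^*\},$$

against every $\mathfrak A(T_0,N_0)$. In particular, for $\kappa\ge\kappa^*$ and $\omega\ge\bar\gamma/2$, it has every rate below the optimum $\eta^\star$.

*Proof.* By Lemma 4 and the restart property, it suffices to bound the tail of $\Theta=\Theta_{\mathcal C}(0)$.

**Step 1** (a positive rate). Let $k(s)$ count the agents in $\mathcal C$ that have an available edge leaving $\mathcal C$. Until it occurs, $\Theta$ has intensity $\kappa k(s-)$. Therefore

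$$Z_t=1_{\{\Theta>t\}}\exp\Big(\kappa\int_0^tk(s)\,ds\Big)\ \ge\ 1_{\{\Theta>t\}}e^{\kappa O_{\mathcal C}(t)}$$

is a nonnegative local martingale with $Z_0=1$. The Cauchy–Schwarz inequality and Lemma 1(a) give

$$\mathbb P(\Theta>t)^2\le\mathbb EZ_t\cdot\mathbb Ee^{-\kappa O_{\mathcal C}(t)}\le Ce^{-\eta_0t}.$$

**Step 2** (use of a certificate). Take a certificate of value $\eta$ with $\kappa_0\le\kappa$. The local martingales $M$ and $Z$ have finite variation and no common jumps. So $MZ$ is a nonnegative local martingale, and (8) gives

$$1\ge\mathbb E[M_tZ_t]\ge ce^{\eta t}\,\mathbb P(\Theta>t).$$

**Step 3** (choice of the certificate). If $\mathcal B_{\mathcal C}\ne\emptyset$, start from the certificate of Lemma 2(b). By (7) and the inequality $x^\vartheta-1\le\vartheta(x-1)$, the tuple

$$(v^\vartheta,\ w^\vartheta,\ \vartheta\lambda_a,\ \vartheta\lambda_b,\ \mu^\vartheta)$$

is also a certificate. Its value is $\vartheta\eta_{\mathcal C}$, and its $\kappa_0$ is at most $\vartheta\kappa^*\le\kappa$.

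If $\mathcal B_{\mathcal C}=\emptyset$, take $v=w=\mathbf 1$, $\lambda_a=\kappa$, $\lambda_b=0$ and $\mu=1$. Then $\kappa_0=\kappa$. By Lemma 2(b), applied to a minimizing cut, the value satisfies

$$(1-1/T_a)\kappa\ge\vartheta(1-1/T_a)\bar\gamma\ge\vartheta\eta^\star .$$

In both cases Step 2 gives (15) with exponent $\vartheta\eta^\star$. ∎

## IV. Illustrative Example

Consider two modes, where $\mathcal G_1$ is strongly connected and $\mathcal G_2$ is not. Only cuts with $\mathcal B_{\mathcal C}=\{2\}$ matter. Put

$$G=\gamma_2(1-1/T_a),\qquad H=\gamma_1/T_a,\qquad \nu=1/T_f .$$

For $w\propto(e^{-x},1)$ and $v\propto(e^{-z},1)$, the best constants in (5) are

$$\lambda_a=\gamma_2(1-e^{-x}),\quad \lambda_b=\max\{\gamma_1(e^z-1),\gamma_2(e^{-z}-1)\},\quad \ln\mu=|x-z|.$$

A negative $x$ gives a negative value, and moving $z$ into $[0,x]$ does not lower the value. Hence

$$\eta^\star=\sup_{0\le z\le x}\big\{G(1-e^{-x})-H(e^z-1)-\nu(x-z)\big\},$$

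with $z=x$ if $T_f=0$. Write $\psi(\nu,c)=c-\nu+\nu\ln(\nu/c)$. The first-order conditions of this concave problem give

$$\eta^\star=\begin{cases}(\sqrt G-\sqrt H)_+^2,&\nu\ge\min\{G,\sqrt{GH}\},\\ \psi(\nu,G)+1_{\{\nu>H\}}\psi(\nu,H),&\text{otherwise.}\end{cases}$$

Consequently, a positive rate independent of $T_0,N_0$ exists if and only if

$$T_a>1+\frac{\gamma_1}{\gamma_2}\qquad\text{or}\qquad\frac1{T_a}+\frac1{\gamma_2T_f}<1 .$$

Either condition suffices alone. The second has the form of the condition in [9], with the mean outage length $1/\gamma_2$ in place of the sampling interval. When both fail, convergence is still exponential by Theorem 1(1), but the best rate tends to zero as $T_0,N_0$ grow.

For $\gamma_1=\gamma_2=1$ and $T_a=4$, the optimal rates are as follows.

| Attacker | Optimal rate |
|---|---|
| Blind, any frequency | $3/4$ |
| Observing, $T_f=4$ | $1/2-(\ln3)/4\approx0.225$ |
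| Observing, unlimited frequency | $1-\sqrt3/2\approx0.134$ |

## V. Conclusion

Distributed optimization of linear agents over Markovian digraphs can be made exponentially convergent under every DoS attack with duty cycle below one. The best mean-square rate guaranteed by the average attack duration and frequency is the cut quantity (6). Both a time-based strategy and a randomly triggered strategy of finite intensity have every smaller rate, and no distributed algorithm has a larger one. The optimal rate when each message may carry only one gradient is not determined here.
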